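# Scan statistics of block-factor fields with large windows: product-type approximations at every standardized threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete scan statistic of a block factor of an i.i.d. field, in dimension two and in any other fixed dimension. Existing error bounds for product-type approximations require exceedances of the threshold to be rare. We remove this requirement for large windows. Assume that the field has finite variance and positive long-run variance, that one window stays below the threshold with probability at least $\alpha>0$, and that the window is large in terms of $\alpha$ and the model. Then the product formula built from regions of $k$ and $k+1$ window lengths gives the logarithm of the distribution function with relative error $Ce^{-ck}$, uniformly in the region, the window and the threshold. This logarithm is a sum of area, boundary and corner terms, up to an exponentially small remainder, and the coefficients have universal large-window limits. For finite-order Gaussian moving averages with nonnegative coefficients, the approximation and the expansion hold for every window and threshold, and the coefficients are analytic in the threshold. An example shows that the condition on the window cannot be dropped in general.

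## 1. Introduction

Let $(X_i)_{i\in\mathbb Z^d}$ be a stationary random field; the main case is $d=2$. For a window with sides $m_1,\dots,m_d$ and a region with sides $N_1,\dots,N_d$, put
$$
Y_i=\sum_{0\le j_s<m_s}X_{i+j},\qquad S=\max_{0\le i_s\le N_s-m_s}Y_i .
$$
The variable $S$ is the *discrete scan statistic*. Its distribution is needed in cluster detection and in reliability; see Glaz, Naus and Wallenstein (2001).

The standard way to evaluate $\mathbb P(S\le n)$ on a large region is to combine its values on a few small regions in a product formula (Naus 1982; Chen and Glaz 1996). Amărioarei and Preda (2014) gave such a formula, with error bounds, for block factors of an i.i.d. field. They applied twice a theorem on 1-dependent sequences due to Haiman (1999) and Amărioarei (2012). Their result requires that a strip crossing the whole region contain no exceedance with probability at least $0.9$.

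The local lemma and the cluster expansion give approximations of arbitrary order under a weaker condition: each region of the size of a window must have a small exceedance probability (Scott and Sokal 2005; Barvinok 2025). Some condition is necessary for general block factors. Given $\{S\le n\}$, the field is a Gibbs measure with hard constraints, and such measures can have long-range order.

We show that for large windows this does not happen at any threshold that is at most a fixed number of standard deviations below the mean of $Y_0$. That number is arbitrary, so the local exceedance probability may be arbitrarily close to one. No monotonicity or linearity of the block factor is assumed.

We also obtain sharp asymptotics, at every level, for the probability that a Gaussian field with a nonnegative, compactly supported, $L^2$-Hölder kernel stays below that level. In dimension one, the exponential rate of such persistence probabilities is studied by Aurzada, Mukherjee and Zeitouni (2021) and by Feldheim, Feldheim and Mukherjee (2021). The latter prove its existence and local Lipschitz continuity in the level for a much wider class of processes. We know of no earlier expansion to constant order at all levels in dimension two.

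The underlying reason is convexity. Helffer and Sjöstrand (1994) deduced decay of correlations from convexity for smooth potentials, and Gamarnik and Ramanan (2017) proved uniqueness for a convex hard-core model on regular trees. Here the constraints are hard, their number per window is unbounded, and they become convex only in the limit.

Section 2 describes the models. Section 3 states the results and derives them from a mixing theorem, which is proved in Section 4. Section 5 contains examples.

## 2. Block-factor models and Gaussian models

We write $|\cdot|$ for the maximum norm, $B_r(y)$ for its balls in $\mathbb Z^d$, and $\square_x=x+\{0,1\}^d$.

**Model (B).** Let $(\tilde X_i)$ be i.i.d. real variables, let $T$ be measurable, and put
$$
X_i=T(\tilde X_{i+j}:0\le j_s<c_s).
$$
We assume that $\mathbb EX_0^2<\infty$ and $\sigma^2=\sum_i\operatorname{Cov}(X_0,X_i)>0$. Let $\ell_s=m_s+c_s-1$ and $\mathbb T=\prod_s\ell_s^{-1}\mathbb Z$. For $t=(i_s/\ell_s)_s\in\mathbb T$ put
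$$
f_t=\frac{Y_i-\mathbb EY_0}{\sqrt{\operatorname{Var}Y_0}},\qquad u=\frac{n-\mathbb EY_0}{\sqrt{\operatorname{Var}Y_0}} .
$$

**Model (G).** Let $W$ be white noise on $\mathbb R^d$, and let $f_t=\int q(z-t)\,W(dz)$, in a continuous version. The kernel $q\ge0$ vanishes outside $[0,1]^d$, and for some $H\ge1$,
$$
\|q\|_2=1,\qquad \int q\ge 1/H,\qquad \|q(\cdot-t)-q\|_2\le H|t|^{1/H}\quad(|t|\le1).
$$
The index set $\mathbb T$ is $\mathbb R^d$ or a lattice as above. The case $q=\mathbf 1_{[0,1]^d}$, $\mathbb T=\mathbb R^d$ is the *Slepian field*.

In both models, for $L\in\mathbb T$ with positive coordinates, let
$$
Q(L)=\mathbb P\Big(f_t\le u\text{ for all }t\in\mathbb T\cap\prod_s[0,L_s)\Big),\qquad p=1-Q(1,\dots,1).
$$
In model (B) we have $Q(L)=\mathbb P(S\le n)$ for $L_s=(N_s-m_s+1)/\ell_s$.

**Remark 2.1.** As $\min_s m_s\to\infty$, the field $f$ of model (B), extended as a step function, converges in law to the Slepian field, uniformly on compact sets. The finite-dimensional laws converge by the central limit theorem for stationary finitely dependent fields with finite variance (Rosén 1969). The partial sums of $X$ split into $c_1\cdots c_d$ partial sums of i.i.d. fields. After centring and scaling, each of these converges to a multiple of a Brownian sheet (Wichura 1969), which gives asymptotic equicontinuity.

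## 3. Approximation and error bounds

For an integer $k\ge1$, let $\log\widehat Q_k$ be the function that is affine in each $L_s$ and equals $\log Q$ on $\{k,k+1\}^d$. For $d=2$, writing $h_s=L_s-k$ and $Q_{a,b}=Q(a,b)$,
$$
\widehat Q_k(L)=Q_{k,k}\Big(\frac{Q_{k+1,k}}{Q_{k,k}}\Big)^{h_1}\Big(\frac{Q_{k,k+1}}{Q_{k,k}}\Big)^{h_2}\Big(\frac{Q_{k+1,k+1}Q_{k,k}}{Q_{k+1,k}Q_{k,k+1}}\Big)^{h_1h_2}.
$$
For $k=1$ this is the usual product-type approximation.

**Theorem 3.1.** *Let $\alpha\in(0,1)$ and suppose that $\mathbb P(f_0\le u)\ge\alpha$. Consider model (G), or model (B) with $\min_s m_s\ge m_0$, where $m_0$ depends only on $\alpha$, $T$ and the law of $\tilde X_0$. There are $C,c>0$, depending only on $d$ and $\alpha$ (and on $H$ in model (G)), with the following properties.*

*(a) For all $k\ge1$ and all $L\in\mathbb T$ with $\min_s L_s\ge k$, we have $Q(L)>0$ and*
$$
|\log\widehat Q_k(L)-\log Q(L)|\le Ce^{-ck}\,|\log Q(L)|. \tag{3.1}
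$$

*(b) There are numbers $\theta_I$, $I\subset\{1,\dots,d\}$, independent of $L$, such that for $\min_s L_s\ge1$,*
$$
\Big|\log Q(L)+\sum_I\theta_I\prod_{s\in I}L_s\Big|\le Cp\,L_1\cdots L_d\,e^{-c\min_sL_s}. \tag{3.2}
$$

Since $xe^{-x/2}\le1-e^{-x}$ for $x\ge0$, part (a) gives $|\widehat Q_k-Q|\le Ce^{-ck}(1-Q)$ as soon as $Ce^{-ck}\le\frac12$. Thus the same formula approximates $\mathbb P(S>n)$ with small relative error.

**Theorem 3.2.** *(a) In model (G), every $\theta_I$ is a real-analytic function of $u\in\mathbb R$.*

*(b) In model (B), if $\min_s m_s\to\infty$ and $u\to u_*\in\mathbb R$, then $\theta_I$ tends to the corresponding coefficient of the Slepian field at level $u_*$.*

Both theorems follow from a general result on local constraints. A *lower polyhedron with $N$ faces* is a set
$$
\{z:\langle e_i,z\rangle\le b_i,\ 1\le i\le N\},
$$
where the $e_i$ are Euclidean unit vectors with nonnegative coordinates. A nonempty section, obtained by fixing some coordinates, is a lower polyhedron with at most $N$ faces.

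Let $(\omega_v)_{v\in\mathbb Z^d}$ be independent variables in standard Borel spaces. Let $\xi_v=\xi_v(\omega_v)$ be standard Gaussian vectors of arbitrary finite dimensions. For each $x$ let $K_x$, a *constraint*, be an event depending on $\omega_{\square_x}$. For finite $A$ put $K_A=\bigcap_{x\in A}K_x$ and $\mu_A=\mathbb P(\,\cdot\mid K_A)$.

**Theorem 3.3.** *There is $D_0=D_0(d)$ such that the following holds for every $D$ and every integer $R\ge R_0(d,D)$. Suppose that for each $x$ there is a lower polyhedron $P_x$ with at most $R^D$ faces such that*
$$
\mathbb P(K_x)\ge 1/R,\qquad \mathbb P\big(K_x\,\triangle\,\{\xi_{\square_x}\in P_x\}\big)\le R^{-D_0}. \tag{3.3}
$$
*Then, for every finite $A$ and every $y\notin A$:*

1. *$\mathbb P(K_A)>0$ and $\mu_A(K_y)\ge 1/(2R)$.*
2. *If $0\le g\le1$ depends only on sites at distance at least $r$ from $y$, then $|\mu_{A\cup\{y\}}(g)-\mu_A(g)|\le e^{3-r/R}$.*
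3. *Let $\tau_v=\tau_v(\omega_v)$ be standard normal variables and let $F$ be finite. The function $z\mapsto\mu_A(\exp(z\sum_{v\in F}\tau_v))$ has no zero in a complex disc $|z|<z_0(d,R)$. Its logarithm vanishing at $0$ is bounded there by $|F|$.*

### 3.1. Reduction to Gaussian polyhedra

**Lemma 3.4.** *Under the assumptions of Theorem 3.1, Theorem 3.3 applies to the events $K_x=\{f_t\le u\text{ for all }t\in U_x\}$, for arbitrary sets $U_x\subset\mathbb T\cap(x+[0,1)^d)$. The numbers $R$ and $D$ depend only on $d$ and $\alpha$ (and on $H$ in model (G)).*

*Proof.* Put $D'=\lceil4H(D_0+1)\rceil$, $D=dD'$, $J=R^{D'}$ and $\delta=J^{-1/(4H)}$, so that $\delta\le R^{-D_0-1}$. Let $[t]$ be $t$ rounded down to $J^{-1}\mathbb Z^d$. By stationarity we may take $x=0$.

*Model (G).* Let $\omega_v$ be the white noise in $v+[0,1)^d$. Let $\xi_v$ consist of its normalized integrals over the cells of a fine partition. Then $f'_t=\mathbb E(f_t\mid\xi)$ is a linear form with nonnegative coefficients. Dudley's entropy bound gives $\mathbb E\sup_{[0,1)^d}|f_t-f_{[t]}|\le C\delta^2$. Hence, if the partition is fine enough,
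$$
\mathbb P\Big(\sup_{t\in\mathbb T\cap[0,1)^d}|f_t-f'_{[t]}|>3\delta\Big)\le C\delta. \tag{3.4}
$$

Let $\tau=2^{-d/2}W([0,2]^d)$. For $t\in[0,1]^d$, both $f_t$ and $f'_t$ have covariance $c_q=2^{-d/2}\int q$ with $\tau$. So $\max_{t\in U_0}f'_{[t]}$ is the sum of $c_q\tau$ and an independent variable, and its density is at most $C$. The polyhedron $P_0=\{f'_{[t]}\le u,\ t\in U_0\}$ has at most $R^D$ faces. By (3.4), it differs from $K_0$ with probability at most $C\delta\le R^{-D_0}$ for large $R$.

Likewise $\sup_{[0,1]^d}f=c_q\tau+Z$, with $Z$ independent of $\tau$ and $\mathbb E|Z|\le C$. Since $u\ge\Phi^{-1}(\alpha)$, we get $\mathbb P(K_0)\ge c\ge1/R$ for large $R$.

*Model (B).* Fix $R$ and $J$ as for the Slepian field, with $\alpha/2$ in place of $\alpha$ and $R$ enlarged if necessary. Then let $\min_s m_s\to\infty$.

Block $v$ is $\prod_s[v_s\ell_s,(v_s+1)\ell_s)\cap\mathbb Z^d$. Cut it into $J^d$ nearly equal boxes. In each box, sum the centred $X_i$ that depend only on the data in block $v$. After normalization, this vector of sums converges in law to a standard Gaussian vector. Let $\omega_v$ consist of the data in block $v$ and one independent uniform variable. We can then construct a standard Gaussian $\xi_v(\omega_v)$ whose distance from the vector of sums tends to zero in probability.

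For $t\in J^{-1}\mathbb Z^d$, let $f'_t$ be $J^{-d/2}$ times the sum of the coordinates of $\xi$ attached to the boxes in $t+[0,1)^d$. This is a Slepian field on the mesh. Moreover $f_t-f'_t\to0$ in probability, because the underlying sums differ in $o(\ell_1\cdots\ell_d)$ terms.

By Remark 2.1, for all large windows (3.4) holds, $u\ge\Phi^{-1}(\alpha/2)$, and $\mathbb P(K_0)\ge c/2$. The required window size does not depend on $u$ or $U_0$. We conclude as before. ∎

### 3.2. Deriving the error bounds

*Proof of Theorem 3.1.* Positivity follows from part 1 of Theorem 3.3. For $x,y\notin A$ with $|x-y|\ge2$, put
$$
\Delta=\log\frac{\mathbb P(K_{A\cup\{x,y\}})\,\mathbb P(K_A)}{\mathbb P(K_{A\cup\{x\}})\,\mathbb P(K_{A\cup\{y\}})}=\log\frac{\mu_{A\cup\{y\}}(K_x)}{\mu_A(K_x)}.
$$
Parts 1 and 2 give $|\Delta|\le Ce^{-|x-y|/R}$. Part 1 also gives
$$
|\Delta|\le C\,|\operatorname{Cov}_{\mu_A}(\mathbf 1_{K_x^c},\mathbf 1_{K_y^c})|.
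$$
Deleting the constraints that meet $\square_x\cup\square_y$ changes $\mathbb P(K_A)$ by a bounded factor. Hence $\mu_A(K_x^c)$ and $\mu_A(K_y^c)$ are at most $Cp$, and $\mu_A(K_x^c\cap K_y^c)\le Cp^2$. So $|\Delta|\le Cp^2$. The geometric mean of the two bounds is
$$
|\Delta|\le Cp\,e^{-c|x-y|}. \tag{3.5}
$$

Fix a direction $s$ and the other sides $L_{s'}\ge1$. Let $\Lambda(h)$ be the change in $\log Q$ when $L_s$ goes from $k$ to $k+h$. Consider the box whose $s$-th side is $[-h,k+h')$. Add one at a time the constraints with $x_s<0$ and those with $y_s\ge k$, and sum (3.5) over all pairs. By stationarity,
$$
|\Lambda(h+h')-\Lambda(h)-\Lambda(h')|\le\varepsilon:=Cp\,e^{-ck}\prod_{s'\ne s}L_{s'}.
$$
As in Hyers (1941), the limit $\lim_j2^{-j}\Lambda(2^jh)$ exists, is additive, and is within $\varepsilon$ of $\Lambda(h)$. It is monotone, hence linear. Therefore $|\Lambda(h)-h\Lambda(1)|\le(1+h)\varepsilon$.

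Let $\mathcal I_s$ denote affine extrapolation from $L_s\in\{k,k+1\}$. We have shown that
$$
|(1-\mathcal I_s)\log Q(L)|\le Cp\,e^{-ck}L_1\cdots L_d.
$$
The two weights of $\mathcal I_s$ have total modulus at most $2L_s$, and
$$
1-\mathcal I_1\cdots\mathcal I_d=\sum_s\mathcal I_1\cdots\mathcal I_{s-1}(1-\mathcal I_s).
$$
Decreasing $c$ to absorb a power of $k$, we obtain
$$
|\log Q(L)-\log\widehat Q_k(L)|\le Cp\,e^{-ck}L_1\cdots L_d. \tag{3.6}
$$
The unit cells with even coordinates give independent events, so $|\log Q(L)|\ge3^{-d}pL_1\cdots L_d$. This proves (a).

On $\{k+1,k+2\}^d$, the polynomial $\log\widehat Q_{k+1}-\log\widehat Q_k$ is bounded by (3.6). Its coefficients are therefore $O(pk^{2d}e^{-ck})$. So the coefficients of $\log\widehat Q_k$ converge exponentially fast to limits $-\theta_I$. Taking $k=\lfloor\min_s L_s\rfloor$ in (3.6) proves (b). ∎

*Proof of Theorem 3.2.* (a) Fix $u_0$. For integer $L$, put $F=\prod_s\{0,\dots,L_s\}$ and $\tau_v=W(v+[0,1)^d)$. Let $\mu$ be the law conditioned on the event that defines $Q_{u_0}(L)$. For real $z$, the Cameron–Martin formula gives
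$$
Q_{u_0-z\int q}(L)=Q_{u_0}(L)\,e^{-z^2|F|/2}\,\mu\big(e^{z\sum_F\tau_v}\big).
$$
By part 3, $\log Q_u(L)$ extends analytically to a disc around $u_0$ that does not depend on $L$, with bound $C|F|$. The coefficients of $\log\widehat Q_{k+1}-\log\widehat Q_k$ are thus $O(k^{2d})$ on this disc and $O(e^{-ck})$ on its real diameter. By the two-constants theorem they are $O(e^{-c'k})$ on the disc of half the radius. Their sum is analytic.

(b) For fixed $k$, the coefficients of $\log\widehat Q_k$ converge by Remark 2.1. Here we use that the supremum of the Slepian field over a box has a density, by the argument in Lemma 3.4. These coefficients are within $Ce^{-ck}$ of the $-\theta_I$, uniformly in the window. ∎

## 4. Proof of the mixing theorem

Let $\gamma$ denote standard Gaussian measure. We use three classical facts.

* Decreasing events of independent real variables are positively correlated (Harris 1960).
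* A Gaussian law with covariance $s^2I$, conditioned on a convex set, satisfies $\operatorname{Var}g\le s^2\,\mathbb E\|\nabla g\|^2$ (Brascamp and Lieb 1976).
* If $g$ is $b$-Lipschitz, then $\gamma(g\le\gamma(g)-t)\le e^{-t^2/(2b^2)}$.

In this section $C$ depends only on $d$.

### 4.1. The boundary layer of a lower polyhedron

For a lower polyhedron, put $\delta_i(z)=b_i-\langle e_i,z\rangle$ and $\operatorname{depth}(z)=\min_i\delta_i(z)$. The next lemma is a relative version of Nazarov's bound on the Gaussian surface area of a polyhedron (see Klivans, O'Donnell and Servedio 2008). It remains useful when $\gamma(P)$ is very small.

**Lemma 4.1.** *Let $\lambda$ exceed an absolute constant. If a lower polyhedron $P$ has at most $e^\lambda$ faces and $\gamma(P)\ge e^{-\lambda}$, then*
$$
\gamma(\operatorname{depth}\le\lambda^{-8}\mid P)\le1/\lambda .
$$

*Proof.* Let $\xi\sim\gamma(\cdot\mid P)$ and $\zeta\sim\gamma$ be independent. Put $\|z\|_*=\max_i|\langle e_i,z\rangle|$, $t=1/\lambda$, $\rho=\sqrt{1-t^2}$, and
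$$
B=\{z\in P:\ \mathbb P(\rho z+t\zeta\in P)<e^{-2\lambda}\}.
$$
With $T_\rho$ the Ornstein–Uhlenbeck operator,
$$
\gamma(B)^2\le\|T_{\sqrt\rho}\mathbf 1_B\|_2^2=\langle\mathbf 1_B,T_\rho\mathbf 1_B\rangle\le e^{-2\lambda}\gamma(B).
$$
Together with a union bound, this shows that the event
$$
\mathcal G=\{\xi\notin B,\ \|\xi\|_*\le\lambda,\ \|\zeta\|_*\le\lambda\}
$$
fails with probability at most $3e^{-\lambda}$.

*Step 1: the nearby faces have a common direction.* Let $z\in P\setminus B$ with $\|z\|_*\le\lambda$. Let $w=\sum_i\pi_ie_i$ be a convex combination of normals with $\delta_i(z)\le t$. We claim that $\|w\|\ge1/\lambda$.

If $\rho z+t\zeta\in P$, then for these indices $t\langle e_i,\zeta\rangle\le t+(1-\rho)\lambda\le2t$. So the function
$$
g(\zeta)=\sum_i\pi_i(\langle e_i,\zeta\rangle-2)_+
$$
vanishes with probability at least $e^{-2\lambda}$. Its mean is an absolute constant $c_0>0$. Its gradient lies coordinatewise between $0$ and $w$, so it is $\|w\|$-Lipschitz. Concentration gives $\|w\|^2\ge c_0^2/(4\lambda)\ge\lambda^{-2}$.

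*Step 2: sliding in that direction.* Put $y=\xi+\lambda^{-3}\zeta$. Let $w(y)$ be the point of least norm in the convex hull of the $e_i$ with $\delta_i(y)\le2\lambda^{-2}$, whenever there are any. Put $e=w(y)/\|w(y)\|$. Then $\langle e_i,e\rangle\ge\|w(y)\|$ for all those $i$.

Condition on $y$ and on the component of $\xi$ orthogonal to $e$. Since $e\ge0$, the variable $\tau=\langle\xi,e\rangle$ ranges over a half-line $(-\infty,\tau^*]$. Its density is proportional to $e^{-\psi}$, where
$$
\psi(\tau)=\tfrac12\tau^2+\tfrac12\lambda^6(\tau-\langle y,e\rangle)^2.
$$
If $|\psi'(\tau)|\le2\lambda^5$, then $\psi\le\psi(\tau)+3$ on $[\tau-\lambda^{-5},\tau]$. So the density at such a point is at most $\exp(3)\lambda^5$.

Now suppose that $\mathcal G$ holds and $\delta_i(\xi)\le\lambda^{-8}$ for some $i$. Then $i$ is among the indices defining $w(y)$, and all these indices $j$ satisfy $\delta_j(\xi)\le3\lambda^{-2}\le t$. Step 1 gives $\|w(y)\|\ge1/\lambda$. Hence
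$$
\tau^*-\tau\le\lambda^{-7},\qquad |\psi'(\tau)|=|\langle\xi,e\rangle-\lambda^3\langle\zeta,e\rangle|\le2\lambda^5 .
$$
The probability in the lemma is therefore at most $\exp(3)\lambda^{-2}+3\exp(-\lambda)\le1/\lambda$. ∎

### 4.2. Covariances under exact Gaussian constraints

We identify $P_x$ with the event $\{\xi_{\square_x}\in P_x\}$, and put $P_A=\bigcap_{x\in A}P_x$.

**Proposition 4.2.** *Fix $D$ and let $R$ be large in terms of $d$ and $D$. Suppose that $|A|\le R^D$, and that each $P_x$ has at most $R^D$ faces and probability at least $R^{-D}$. Let $\mu=\mathbb P(\cdot\mid P_A)$. If $g,h\in[0,1]$ depend on sets of sites at distance at least $R$, then $|\operatorname{Cov}_\mu(g,h)|\le R^{-D}$.*

The proof uses the proximal sampler, whose contraction under a Poincaré inequality is known (Chen, Chewi, Salim and Wibisono 2022). Deducing decay of correlations from a spectral gap and locality is a standard device (Martinelli 1999). The splitting into small components is in the spirit of Chen, Liu and Vigoda (2021).

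*Proof.* Put $\lambda=\lceil\log^2R\rceil$. Call a quantity *negligible* if it tends to zero faster than every power of $R$, uniformly in the data. By taking conditional expectations, we may assume that $g$ and $h$ depend only on the $\xi_v$ with $v\in\bigcup_{x\in A}\square_x$. Two constraints are *adjacent* if they share a site.

*Step 1: nearly violated constraints form small clusters.* Call $x\in A$ *tight* if $\xi_{\square_x}$ has depth at most $\lambda^{-8}$ in $P_x$. Given the variables outside $\square_x$, the constraints meeting $\square_x$ define a lower polyhedron. Let $\pi_x$ be its Gaussian measure. Deleting these constraints and using Harris's inequality gives
$$
\mu(\pi_x<e^{-\lambda})\le e^{-\lambda}R^{3^dD}.
$$

If $x_1,\dots,x_j$ are at mutual distance at least $3$, the vectors $\xi_{\square_{x_i}}$ are independent given all the other variables. By Lemma 4.1, the probability that all the $x_i$ are tight and all $\pi_{x_i}\ge e^{-\lambda}$ is at most $\lambda^{-j}$.

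There are at most $R^DC^\lambda$ connected sets of $\lambda$ constraints. Each has at least $\lambda/3^d$ elements in one residue class modulo $3$. So the probability that one of them is entirely tight is negligible.

*Step 2: a Markov kernel with a gap.* Put $s=\lambda^{-10}$. The kernel $M$ forms $y=\xi+s\zeta$, with $\zeta\sim\gamma$, and resamples $\xi$ from its conditional law given $y$.

Let $\bar g(y)=\mathbb E(g\mid y)$. Then $\nabla\bar g=s^{-2}\operatorname{Cov}(g,\xi\mid y)$. By Brascamp–Lieb, $\operatorname{Cov}(\xi\mid y)\le s^2I$, so $\|\nabla\bar g\|^2\le s^{-2}\operatorname{Var}(g\mid y)$. The law of $y$ has Poincaré constant at most $1+s^2\le2$. Thus $\operatorname{Var}\bar g\le2s^{-2}(\operatorname{Var}g-\operatorname{Var}\bar g)$, and
$$
\operatorname{Var}_\mu(Mg)\le\operatorname{Var}\bar g\le(1-s^2/3)\operatorname{Var}_\mu g. \tag{4.1}
$$

*Step 3: a local modification.* Condition each $\zeta_v$ on having scalar product of modulus at most $\lambda$ with the $v$-component of every normal. Then $|\langle e_i,s\zeta\rangle|\le\delta:=2^d\lambda^{-9}$ for every normal.

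Call $x$ *active* if $y$ has depth at most $\delta$ in $P_x$. Active constraints are tight. Given $y$, the law of $\xi$ is a product measure over sites, conditioned on $P_A$. The inactive constraints hold on the whole support of that product measure. So this law factorizes over the components of active constraints and the remaining single sites.

Let $\widehat M$ resample the single sites and the components with fewer than $\lambda$ constraints, leaving the rest unchanged. This kernel preserves $\mu$. The new value at $v$ is determined by $\xi$ and by independent auxiliary variables attached to sites of $B_{\lambda+1}(v)$.

The conditioning of $\zeta$ changes the law of $(\xi,y)$ by a negligible amount in total variation. On average, it changes the conditional law given $y$ by at most twice as much. Together with Step 1, this shows that $\|(M-\widehat M)g'\|_{L^1(\mu)}$ is negligible, uniformly in $0\le g'\le1$.

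*Step 4: conclusion.* Take $j=\lambda^{21}$. By telescoping, $\|\widehat M^jg-M^jg\|_1$ is negligible. By (4.1), so is $\|M^jg-\mu g\|_1$. Since $2j(\lambda+1)<R$, locality gives $\widehat M^j(gh)=\widehat M^jg\cdot\widehat M^jh$. Hence
$$
\operatorname{Cov}_\mu(g,h)=\operatorname{Cov}_\mu(\widehat M^jg,\widehat M^jh),
$$
which is negligible. ∎

### 4.3. Admissible boundary conditions

We return to the constraints $K_x$, and put $E_x=K_x\triangle P_x$. Fixing some sites can make a constraint impossible to satisfy. As in Beck (1991), we control this by thresholds on conditional probabilities. A fixed order of the sites prevents the thresholds from deteriorating under repeated conditioning.

Colour the sites by $1,\dots,\chi$, where $\chi=3^d$, according to their residues modulo $3$. Put $\kappa=10^{d+1}$ and, for $0\le j\le\chi$,
$$
\beta_j=R^{-\kappa^j},\qquad \beta=\beta_\chi,\qquad \varepsilon_j=\beta^{\kappa(\chi+1-j)}.
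$$
Take $D_0=(\chi+1)\kappa^{\chi+1}$. Then (3.3) reads $\mathbb P(K_x)\ge\beta_0$ and $\mathbb P(E_x)\le\varepsilon_0$.

A set of sites is *closed* if, together with any $v$, it contains all sites of $B_2(v)$ of smaller colour. Unions of closed sets are closed, and the closure of a set lies within distance $2\chi$ of it. If $\Sigma$ is closed and $v\notin\Sigma$, then all sites of $\Sigma\cap B_2(v)$ have smaller colour than $v$.

For $v\in\square_x$, let $\mathbb P_v$ denote integration over the corners of $\square_x$ whose colour exceeds that of $v$. A site $v$ of colour $j$ is *$A$-bad* if, for some $x\in A$ with $v\in\square_x$,
$$
\mathbb P_v(K_x)<\beta_j\quad\text{or}\quad\mathbb P_v(E_x)>\varepsilon_j.
$$
The values on a closed set determine which of its sites are bad.

A *state* is a triple $(A,\Sigma,a)$, where $A$ is finite, $\Sigma$ is closed, and $a$ is a configuration on $\Sigma$ with no $A$-bad site. The sites of $\Sigma$ are *pinned*. Deleting constraints from a state gives a state. Let $\mathbb P^a$ be the product law with $\omega_\Sigma=a$, and put $Z^a(A)=\mathbb P^a(K_A)$. Let $j(x)$ be the largest colour in $\Sigma\cap\square_x$, or $0$ if this set is empty. For $x\in A$ we have
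$$
\mathbb P^a(K_x)\ge\beta_{j(x)},\qquad\mathbb P^a(E_x)\le\varepsilon_{j(x)}\le\beta^\kappa.
$$

**Lemma 4.3.** *For every state and every $x\in A$, we have $Z^a(A)\ge\frac12\beta_{j(x)}Z^a(A\setminus\{x\})$.*

*Proof.* We use induction on $|A|$, as in the local lemma. Put $A_r=A\cap B_r(x)$. Harris's inequality, applied conditionally on the sites outside $\square_x$, gives
$$
\mathbb P^a(P_{A_1}\cap K_{A\setminus A_1})\ge\mathbb P^a(P_x)\,\mathbb P^a(P_{A_1\setminus\{x\}}\cap K_{A\setminus A_1}).
$$
Replacing $P$ by $K$ changes the probability of either intersection by at most
$$
\sum_{x'\in A_1}\mathbb P^a(E_{x'})\,Z^a(A\setminus A_2)\le3^d\beta^\kappa(2/\beta)^{5^d}Z^a(A\setminus\{x\}).
$$
Here we used independence and the induction hypothesis. Since $\mathbb P^a(P_x)\ge\beta_{j(x)}-\beta^\kappa$ and $\kappa\ge5^d+2$, the lemma follows for large $R$. ∎

Every state thus defines a measure $\mu=\mathbb P^a(\cdot\mid K_A)$. Taking $\Sigma=\emptyset$ proves part 1 of Theorem 3.3.

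**Lemma 4.4.** *For every state and every finite $F$, we have $\mu(\text{all sites of }F\text{ are }A\text{-bad})\le R^{-6d|F|}$.*

*Proof.* We may assume that $F\cap\Sigma=\emptyset$. Choose $F'\subset F$ of a single colour $j$, with $|F'|\ge|F|/3^d$. For $v\in F'$, let $\Gamma_v$ be the event that $v$ is bad and all constraints of $A$ containing $v$ hold. These events depend on the disjoint sets $B_1(v)$.

All pinned sites in $B_2(v)$ have colour less than $j$. So conditioning and Markov's inequality give
$$
\mathbb P^a(\Gamma_v)\le2^d(\beta_j+\varepsilon_{j-1}/\varepsilon_j)\le2^{d+1}\beta_j .
$$
At most $4^d$ constraints meet $B_1(v)$, and each has $j(x)\le j-1$. Deleting them and using Lemma 4.3, we bound the required probability by
$$
\big(2^{d+1}\beta_j(2/\beta_{j-1})^{4^d}\big)^{|F'|}\le R^{-\kappa|F'|/2}\le R^{-6d|F|}.\qquad∎
$$

Two states are *neighbours at $y$* if one is obtained from the other by adding the constraint $y$, or by pinning the site $y$.

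**Lemma 4.5.** *Let $\mu,\mu'$ be the measures of two neighbours at $y$, and let $O$ be the closure of $\mathbb Z^d\setminus B_{2R}(y)$. There are functions $G,G'\in[0,1]$ of the sites in $B_{2R+1}(y)$, with $\mu(G)=\mu'(G')\le R^{-4d}$, such that*
$$
\mu(g)-\mu'(g)=\mu(Gg)-\mu'(G'g) \tag{4.2}
$$
*for all integrable $g$ depending only on $O$.*

*Proof.* Let $(A,\Sigma,a)$ be the smaller state and $(A',\Sigma',a')$ the larger. Let $A_I\subset A$ and $A'_I\subset A'$ consist of the constraints not contained in $O$. The remaining constraints are common to both states. Relative to the product law restricted to these common constraints, the two laws of $o=\omega_O$ have densities
$$
\varrho(o)=\frac{Z^{a,o}(A_I)}{Z^a(A)},\qquad\varrho'(o)=\frac{Z^{a',o}(A_I')}{Z^{a'}(A')}.
$$
Both depend only on $B_{2R+1}(y)$. Take $G=(\varrho-\varrho')_+/\varrho$ and $G'=(\varrho'-\varrho)_+/\varrho'$, with $0/0=0$. Then (4.2) holds, and the common mean of $G$ and $G'$ is the total variation distance between the two laws.

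Call $o$ *regular* if no site of $O$ is $A_I$-bad, or equivalently $A'_I$-bad. By Lemma 4.4, $o$ is irregular with probability at most $CR^{-5d}$ under either law. It suffices to show that $\varrho'/\varrho$ is constant on regular configurations, up to a factor $1+O(R^{-5d})$.

For regular $o$, pinning $O$ and keeping only $A_I$ or $A_I'$ gives two states. Let $A^-$ be $A_I$ without the constraints that contain the site $y$. Let $\nu^o$ be the measure of $(A^-,\Sigma\cup O,(a,o))$. Then
$$
\varrho'(o)/\varrho(o)=\text{const}\cdot\nu^o(g_2)/\nu^o(g_1).
$$
Here $g_1$ and $g_2$ are the indicators that the constraints containing $y$ hold in the first and second state; if the second state pins $y$, its pinned value is substituted in $g_2$. Both are fixed functions of $B_1(y)$. By Lemma 4.3, both have mean at least $(\beta/2)^{2^d}$.

Let $\tilde\nu^o$ be defined like $\nu^o$, with $P_x$ in place of $K_x$. The two measures agree after conditioning on $\bigcap_{x\in A^-}E_x^c$. Each gives $E_x$ probability at most $\beta^\kappa(2/\beta)^{3^d}$: delete the constraints meeting $\square_x$, and use Lemma 4.3 or Harris's inequality. So their total variation distance is at most $CR^d\beta^{\kappa-3^d}$.

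Now release the sites of $O\setminus\Sigma$ one at a time, in decreasing order of colour. Only $CR^d$ of them matter. All intermediate triples are states, so every $P_x$ keeps probability at least $\beta/2$.

When $w$ is released, the means of $g_i$ before and after both have the form $\nu^*(g_ih)/\nu^*(h)$. Here $\nu^*$ is the measure with Gaussian constraints in which $w$ is free and the constraints containing $w$ are deleted. The function $h\in[0,1]$ depends on $B_1(w)$, and $\nu^*(h)\ge(\beta/2)^{2^d}$ by Harris's inequality. The sets $B_1(w)$ and $B_1(y)$ are at distance at least $R$. Proposition 4.2, applied to the sections of the $P_x$ with a sufficiently large exponent, shows that the mean changes by at most $\beta^\kappa$.

After the last step, the mean does not depend on $o$. Hence $\nu^o(g_i)$ is constant up to a relative error $CR^d\beta^{\kappa-3^d-2^d}\le R^{-5d}$. ∎

### 4.4. Exponential decay

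We now pass from the scale $R$ to all scales, following the finite-size principle of Dobrushin and Shlosman (1985). Bad sites are handled by an exploration.

Fix a state and a site $y$. Let $V_0$ be the closure of $B_{2R+1}(y)$. Let $V_{i+1}$ be the closure of the union of $V_i$ with the sets $B_1(v)$, for all bad $v\in V_i$. Only finitely many sites can be bad, so this sequence stabilizes at a finite set $V$. The event $\{V=U\}$ is determined by $\omega_U$.

Let $\mathcal N$ be the number of bad sites in $V$, and put $\rho=\max_{v\in V}|v-y|$. Join sites at distance at most $2\chi+1$. Then every component of the bad set in $V$ meets $V_0$. Summing Lemma 4.4 over the possible bad sets gives
$$
\mu(e^{\mathcal N})\le\Big(1+\sum_{j\ge1}(CR^{-6d})^j\Big)^{|V_0|}\le2.
$$
Since $|V|\le CR^d+C\mathcal N$ and $\rho\le3R+C\mathcal N$, it follows that
$$
\big\||V|e^{\rho/R}\big\|_{L^2(\mu)}\le CR^d,\qquad \mu\big(e^{20R^{-d}|V|}\big)\le C. \tag{4.3}
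$$

Let $\mu_V$ be the conditional law given $V$ and $\omega_V$. It is obtained by deleting the constraints contained in $V$ and pinning $V$. This gives a state, because all constraints containing a bad site of $V$ have been deleted. Perform the deletions first, and then pin the sites in increasing order of colour. This shows that
$$
\mu_V\text{ is joined to }\mu\text{ by at most }2|V|\text{ steps between neighbours at sites of }V. \tag{4.4}
$$

*Proof of part 2 of Theorem 3.3.* Let $\phi(r)$ be the supremum of $|\mu g-\mu'g|$ over all sites $y$, all neighbours at $y$, and all $g\in[0,1]$ depending on $\{v:|v-y|\ge r\}$. We prove $\phi(r)\le e^{3-r/R}$ by induction on the integer $r$. It is trivial for $r\le3R$.

For $r>3R$, equation (4.2) can be written as
$$
(1-\mu G)(\mu g-\mu'g)=\operatorname{Cov}_\mu(G,g)-\operatorname{Cov}_{\mu'}(G',g).
$$
By (4.4), the induction hypothesis, (4.3) and $\|G\|_2\le R^{-2d}$,
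$$
|\operatorname{Cov}_\mu(G,g)|=|\mu[G(\mu_Vg-\mu g)]|\le\mu\big[2G|V|\phi(r-\rho)\big]\le CR^{-d}e^{3-r/R}.
$$
The same bound holds for $\mu'$. For large $R$ this completes the induction. ∎

### 4.5. Absence of zeros

Deducing absence of zeros from mixing also goes back to Dobrushin and Shlosman (1985); see Shao and Shi (2026) for recent results on discrete systems.

*Proof of part 3 of Theorem 3.3.* Put $\Psi_F=\exp(z\sum_{v\in F}\tau_v)$. We consider only states in which no site of $F$ is pinned.

*Moments.* Deleting the constraints that meet a fixed set $U$ gives
$$
\mu\Big(\exp\sum_{v\in U\setminus\Sigma}|\tau_v|\Big)\le C_R^{|U|}.
$$
The set $V$ contains $y$ and is connected by steps of length at most $2$. There are at most $C^j$ such sets $U$ of size $j$. So for large $C'_R$, the variable
$$
\Xi=\sup_U\Big(\sum_{v\in U\setminus\Sigma}|\tau_v|-C'_R|U|\Big)
$$
satisfies $\mu(e^\Xi)\le1$. We have $|\Psi_{F\cap V}|\le\exp(|z|(\Xi+C'_R|V|))$. By (4.3), it follows that $\mu(|\Psi_{F\cap V}|^4)\le2$ for $|z|<z_0(d,R)$. Also $\|e^{z\tau_v}-1\|_2\to0$ as $z\to0$, uniformly in the state and in the unpinned site $v$.

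*Induction.* For nonzero complex numbers, put $\operatorname{dist}(b,b')=\min\{|\zeta|:b'=be^\zeta\}$. We prove the following statements by induction on $|F|$. Both are trivial for $F=\emptyset$.

* (I) $\mu\Psi_F\ne0$, and $\operatorname{dist}(\mu\Psi_F,\mu\Psi_{F\setminus\{v\}})\le R^{-3d}$ for $v\in F$.
* (II) $\operatorname{dist}(\mu\Psi_F,\mu'\Psi_F)\le R^{-d}$ for neighbours $\mu,\mu'$.

Suppose that (I), and (II) with the weaker bound $2R^{-d}$, hold for all sets of size at most $|F|$. Then (4.4) gives
$$
|\mu_V\Psi_{F\setminus V}|\le e^{5R^{-d}|V|}\,|\mu\Psi_F|.
$$
Hence, for every complex function $G$ of the sites in $B_{2R+1}(y)$, Hölder's inequality and (4.3) give
$$
|\mu(G\Psi_F)|=\big|\mu[G\,\Psi_{F\cap V}\,\mu_V\Psi_{F\setminus V}]\big|\le C\|G\|_2\,|\mu\Psi_F|. \tag{4.5}
$$

Now assume (I) and (II) for all sets smaller than $F$. Apply (4.5) to $F\setminus\{v\}$, with $y=v$ and $G=e^{z\tau_v}-1$. If $z_0$ is small, this proves (I) for $F$. It follows that (II) holds for $F$ with the bound $R^{-d}+2R^{-3d}\le2R^{-d}$. So (4.5) is available for all sets of size at most $|F|$.

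For neighbours at $y$, put $F'=F\setminus B_{2R}(y)$. Equations (4.2) and (4.5) give
$$
|\mu\Psi_{F'}-\mu'\Psi_{F'}|\le CR^{-2d}\big(|\mu\Psi_{F'}|+|\mu'\Psi_{F'}|\big).
$$
By (I), restoring the sites of $F\setminus F'$ adds at most $CR^{d}R^{-3d}$ to the distance. The total is at most $CR^{-2d}\le R^{-d}$, which is (II).

Finally, sum the principal logarithms of the ratios in (I). This gives an analytic logarithm of $\mu\Psi_F$ that vanishes at $0$ and is bounded by $|F|$. ∎

## 5. Examples

### 5.1. Example 1: the minesweeper model

In the first example of Amărioarei and Preda (2014), the $\tilde X_i$ are Bernoulli with parameter $\pi\in(0,1)$, and $X_i$ counts the ones among eight neighbouring sites. Here $\sigma^2=64\pi(1-\pi)>0$. For every $u_0$, all sufficiently large windows and all thresholds with $u\ge u_0$, Theorem 3.1 gives
$$
\mathbb P(S\le n)=\exp\Big\{-\theta_{12}L_1L_2-\theta_1L_1-\theta_2L_2-\theta_\emptyset+O\big(L_1L_2e^{-c\min(L_1,L_2)}\big)\Big\}.
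$$
The same holds for nondegenerate i.i.d. Bernoulli, binomial and Poisson fields. By Theorem 3.2(b), the coefficients have the same large-window limits in all these cases.

### 5.2. Example 2: Gaussian moving averages

Let the $\tilde X_i$ be standard normal, and let $X_i=\sum_ja_j\tilde X_{i+j}$ with $a_j\ge0$, scaled so that $\sum_j a_j=1$. Then $f$ is of type (G), with $q=\bar q/\|\bar q\|_2$. Here $\bar q$ is a convex combination of indicators of translates of a box in $[0,1]^d$, whose volume is
$$
b=\prod_s\frac{m_s}{\ell_s}\ge\frac1{c_1\cdots c_d}.
$$
We have $b\le\|\bar q\|_2\le\sqrt b$. Therefore $\int q\ge\sqrt b$ and $\|q(\cdot-t)-q\|_2\le\sqrt{2d|t|}/b$, so $H=2d\,c_1\cdots c_d$ is admissible.

Theorems 3.1 and 3.2(a) thus hold for every window and every threshold. The constants in Theorem 3.1 depend only on $d$, $\alpha$ and the order of the moving average.

### 5.3. Example 3: the window condition is needed

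Let the $\tilde X_{i,j}$ be fair bits, and put $X_{i,j}=\tilde X_{i,j}(1-\tilde X_{i+1,j})$. Then $\sigma^2=1/16$. The event $\{S\le0\}$ says that each of $N_2$ rows of $N_1+1$ bits is nondecreasing. For every window,
$$
\log\mathbb P(S\le0)=-N_2(N_1+1)\log2+N_2\log(N_1+2).
$$
The last term contradicts (3.2), although $\mathbb P(Y_0\le0)>0$. So in this model $m_0$ must tend to infinity as $\alpha\to0$.

## 6. Conclusions

For block factors with finite variance and positive long-run variance, product-type approximations converge exponentially fast at every standardized threshold, once the window is large enough for that threshold. For Gaussian moving averages with nonnegative coefficients, no condition on the window is needed.

The constants from the proof are far too large for numerical use, and $m_0$ is not explicit. The results do not cover non-Gaussian models with a given small window. The probabilities on the small regions must still be computed or simulated.
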